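# On the rank of Hankel patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H$ be an $n\times n$ Hankel matrix over $\mathbb R\cup\{-\infty\}$. Let $k_{max}$ be the greatest number of jobs that can be rotated using finite entries of $H$, and let $\rho$ be the greatest rank of a real Hankel matrix which is zero wherever $H$ is $-\infty$. We ask whether $\rho=k_{max}$. Equality holds if $H$ has at most three finite antidiagonals or if $\rho<4n/5$, but it can fail with four antidiagonals. In general the question encodes polynomial identity testing. An arithmetic formula of size $m$ can be converted, deterministically in time $m^{O(\log\log m)}$, into a matrix $H$ with $k_{max}=n$ such that $\rho=n$ exactly when the formula computes a nonzero polynomial. Hence $\rho$ can be found in deterministic quasi-polynomial time if and only if Edmonds' problem can be solved in such time.

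**Keywords:** Hankel matrix, job rotation problem, term rank, polynomial identity testing.

**AMS-classification:** 15A15, 15B05, 68Q17, 90C27

## 1 Introduction

A basic link between assignments and linear algebra is the following. The *term rank* of a pattern of admissible matrix positions is the greatest number of these positions with no two in a common row or column. It equals the greatest rank of a real matrix supported on the pattern [9]. When entries are required to coincide, terms of a determinant may cancel and the link can break. *Edmonds' problem* is to decide whether a square matrix of integer linear forms has a nonzero determinant. It is easy with randomisation, but no deterministic subexponential algorithm is known.

The *job rotation problem* asks for a principal submatrix of order $k$ with the best optimal assignment value, in a given matrix of order $n$ over $\overline{\mathbb R}=\mathbb R\cup\{-\infty\}$. This value is denoted by $\delta_{n-k}$, and $k_{max}$ is the greatest $k$ for which it is finite (zero if there is none). Butkovič and Lewis [7] showed that for a Hankel matrix $H=(g_{i+j-1})$ the finiteness of every $\delta_{n-k}$ can be read off from $k_{max}$ and the main diagonal. They also noted that this is a question about the principal permanents of a zero-one matrix.

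We consider determinants in place of permanents. A *realisation* of $H$ is a real Hankel matrix $(c_{i+j-1})$ with $c_r=0$ whenever $g_r=-\infty$. Let $\rho=\rho(H)$ be the greatest rank of a realisation. Since realisations are symmetric, $\rho$ is also the greatest order of a nonzero principal minor of a realisation. Thus $\rho\le k_{max}$, and our question is:

*Is $\rho=k_{max}$ for every Hankel matrix? If not, how hard is it to tell when equality holds?*

Equality is plausible. There are no constants in the matrix, every antidiagonal carries its own free parameter, and no parameter occurs twice in a row or column. Nevertheless, we show that the choice of antidiagonals alone can express an arbitrary identity between arithmetic formulas. We have not found this question treated in the literature.

Section 2 collects known results. Section 3 proves equality in two special cases and gives a counterexample with the least possible number of finite antidiagonals. Section 4 contains the main result, the reduction from identity testing, and the resulting equivalence with Edmonds' problem.

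## 2 An overview of known results

The term rank of a matrix over $\overline{\mathbb R}$ refers to its finite entries. The first statement below is attributed in [7] to Burkard and Cuninghame-Green.

**Theorem 1.** [7, Theorems 3 and 22] For a symmetric matrix, $k_{max}$ equals the term rank. For a Hankel matrix and $k\le k_{max}$, the value $\delta_{n-k}$ is finite if and only if $k$ is even or some diagonal entry is finite.

The closest earlier result on our question is due to Reißig [17]. He proved that maximum rank equals term rank for block triangular Toeplitz matrices whose blocks have independent parameters in prescribed positions. Cancellation in circulant determinants with three diagonals is studied in [8] and [16]. Valiant [18] expressed every formula as a determinant, but his construction places constants and repeated variables freely, which a Hankel pattern does not permit.

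It is convenient to use Toeplitz notation. For a Laurent series $f=\sum f_sz^s$ put
$$T_n(f)=(f_{j-i})_{i,j=0}^{n-1}.$$
We identify row vectors with polynomials in $z$ of degree less than $n$. Then $p$ is in the left kernel of $T_n(f)$ exactly when $pf$ has no terms of degrees $0,\dots,n-1$.

Given $H$, let
$$S=\{s;\ |s|<n,\ g_{n+s}\ne-\infty\},\qquad f_S=\sum_{s\in S}x_sz^s,$$
where the $x_s$ are indeterminates. Reversing the rows of $H$ shows that $\rho$ is the rank of $T_n(f_S)$ over $\mathbb R(x)$, and that $k_{max}$ is its term rank. Our results on rank and term rank therefore apply equally to Toeplitz patterns.

The next theorem goes back to Sylvester.

**Theorem 2.** [12], [13] If a Toeplitz matrix of order $n$ over a field of characteristic zero has rank $\rho<n$, then its left kernel is $\{pq;\ \deg q<n-\rho\}$ for some nonzero polynomial $p$ of degree at most $\rho$.

We also need a classical duality, see [2].

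**Lemma 3.** If $a$ is a power series whose constant term $a_0$ is invertible, then
$$\det T_n(z^{-k}a)=\pm a_0^{\,n+k}\det T_k(z^{-n}/a).$$

**Proof.** The triangular matrix $T_{n+k}(a)$ has determinant $a_0^{n+k}$ and inverse $T_{n+k}(1/a)$. Apply Jacobi's theorem on complementary minors to its first $n$ rows and last $n$ columns. □

A *formula* is a binary tree with inner nodes labelled $+$ or $\times$ and leaves labelled by variables or $\pm1$. Its *size* is its number of nodes. Let $U_{pq}$ denote a matrix unit. Brent's balancing of formulas and the construction of Ben-Or and Cleve give the following.

**Theorem 4.** [4], [6] From a formula computing $\Phi(x_1,x_2,\dots)$ one can find in polynomial time a list of $3\times3$ matrices $I+cU_{pq}$, with $p\ne q$ and $c\in\{\pm1,\pm x_1,\pm x_2,\dots\}$, whose product is $I+\Phi U_{13}$.

## 3 The rank of special Hankel patterns

### 3.1 Three antidiagonals

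The proof below uses Kasteleyn's parity argument for planar matchings [15].

**Theorem 5.** If $H$ has at most three finite antidiagonals, then $\rho=k_{max}$.

**Proof.** Adding integers greater than $n$ to $S$ does not change $T_n(f_S)$, so let $S=\{s_1<s_2<s_3\}$. If $s_1\ge0$, the matrix is triangular and both numbers equal $\max(n-s_1,0)$. The case $s_3\le0$ is similar. Assume $s_1<0<s_3$.

Form the bipartite graph in which row $i$ and column $j$ are joined by an edge of *type* $l$ if $j-i=s_l$. The edges of type 1 form a matching that covers every node of degree three. By augmenting it we obtain a maximum matching that still covers these nodes. Let $I,J$ be its sets of rows and columns. Among the perfect matchings between $I$ and $J$, choose $M$ with the most edges of type 1.

Let $M'$ be another such matching that gives the same monomial as $M$. It suffices to prove that they have the same sign, since the minor on $I,J$ is then nonzero.

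Consider a cycle $C$ of $M\triangle M'$. Let $\kappa_l$ be the change in the number of edges of type $l$ when $M$ is switched along $C$. We have $\kappa_1\le0$ for every cycle, and these changes sum to zero, so $\kappa_1=0$. Also $\sum\kappa_l=\sum\kappa_ls_l=0$. Hence $\kappa_2=\kappa_3=0$.

The planar hexagonal lattice has as nodes the vectors $v\in\mathbb Z^3$ with coordinate sum 0 or 1, two nodes being adjacent if they differ by a unit vector. Fix a row $i_0$ on $C$ and put $\eta(v)=i_0+\sum v_ls_l$. When $0\le\eta(v)<n$, map $v$ to row $\eta(v)$ if its coordinate sum is 0, and to column $\eta(v)$ otherwise. Every edge at the image of $v$ lifts uniquely to an edge at $v$. Since $\kappa=0$, the cycle $C$ lifts to a simple cycle $\tilde C$ of the same length.

Every lattice node has a neighbour with larger $\eta$ and a neighbour with smaller $\eta$. So the extreme values of $\eta$ over the nodes on or inside $\tilde C$ are attained on $\tilde C$. Consequently every interior node maps to a node of degree three, which is covered by $M$. The lift of $M$ pairs the nodes of $\tilde C$ with each other, and therefore also pairs the interior nodes with each other. Their number $\nu$ is thus even.

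If $\tilde C$ encloses $h$ hexagons, Euler's formula gives
$$|C|=4h-2\nu+2\equiv2\pmod4.$$
Switching along $C$ is therefore a cyclic permutation of odd length, and it preserves the sign. □

### 3.2 Four antidiagonals

**Example 6.** Let $n=24$ and let $g_r$ be finite exactly for $r=18,28,29,33$, so that $S=\{-6,4,5,9\}$. Then $\rho<k_{max}=24$.

Indeed, assign rows to columns as follows, and assign every other row $i$ to column $i-6$.

| row | 0 | 1 | 2 | 3 | 4 | 5 | 10 | 11 | 13 | 14 | 16 | 17 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| column | 4 | 5 | 11 | 7 | 8 | 10 | 19 | 20 | 18 | 23 | 21 | 22 |

This is a permutation with all displacements in $S$, so $k_{max}=24$.

Now write $f_S=z^{-6}a$, where
$$a=x+F,\qquad F=z^{10}(G+wz^5),\qquad G=u+vz.$$
The matrix $T_6(z^{-24}/a)$ involves only the coefficients of $1/a$ in degrees $19,\dots,29$. The only power of $F$ with terms in these degrees is $F^2$, and so
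$$T_6(z^{-24}/a)=x^{-3}\,T_6\big(z^{-4}G(G+2wz^5)\big).$$
This matrix is singular, because
$$(G-2wz^5)\cdot z^{-4}G(G+2wz^5)=z^{-4}G^3-4w^2z^6G$$
has no terms of degrees $0,\dots,5$. By Lemma 3, $T_{24}(f_S)$ is singular.

**Remark.** Put $g_r=0$ on these four antidiagonals and $g_r=-1$ elsewhere. By Theorem 1, every $\delta_{n-k}$ is zero, and hence so is every root of the characteristic maxpolynomial. For generic unstructured coefficients $c_{ij}$, these roots give the orders of the eigenvalues of $(c_{ij}t^{g_{i+j-1}})$ as $t\to\infty$ [1]. For every Hankel choice of coefficients, however, the limit matrix is singular and some eigenvalue tends to zero.

### 3.3 Patterns of small rank

The degree count in the next proof is of a kind familiar from the theory of spaces of matrices of low rank [10].

**Theorem 7.** If $\rho<4n/5$, then $\rho=k_{max}$.

**Proof.** Put $c=n-\rho$. It suffices to find a set $X$ of rows of $T_n(f_S)$ whose nonzero entries lie in at most $|X|-c$ columns.

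Take $p$ from Theorem 2, scaled so that its coefficients are coprime polynomials in the $x_s$. It is unique up to a real factor. For nonzero reals $\lambda,\mu$, the substitution $x_s\mapsto\lambda\mu^sx_s$, $z\mapsto z/\mu$ multiplies $f_S$ by $\lambda$. It therefore multiplies $p$ by a constant. Hence all terms $x^\alpha z^i$ of $p$ have the same degree $d=\sum\alpha_s$ and the same value $e=i-\sum\alpha_ss$.

Let $K$ be the $c\times n$ matrix with rows $p,zp,\dots,z^{c-1}p$. Its nonzero maximal minors have degree $cd$. They have no common factor: modulo any irreducible polynomial in the $x_s$, the polynomial $p$ stays nonzero and its shifts stay independent.

Reversing the columns of $T_n(f_S)$ gives a symmetric matrix whose kernel is spanned by the rows of $K$. Its minor on any $\rho$ rows $I$ and $\rho$ columns $J$ therefore equals
$$\pm h\,K_{I^c}K_{J^c},$$
where $h\ne0$ is a fixed rational function and $K_{I^c}$ is the minor of $K$ on the columns outside $I$. By coprimality, $h$ is a polynomial. Comparing degrees gives $2cd\le\rho<4c$, so $d\le1$.

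If $d=0$, then $p$ is a multiple of $z^e$ and there are $c$ zero rows. Otherwise
$$p=\sum_{s\in S'}\varepsilon_sx_sz^{e+s},$$
where $S'\subseteq S$, the $\varepsilon_s$ are nonzero reals, and $0\le e+s\le\rho$.

The product $pf_S$ has no terms with degree in $W=[1-c,n-1]$. For $s\in S'$ and $t\in S\setminus S'$, its terms in $x_s^2$ and $x_sx_t$ cannot cancel. So $e+2s\notin W$ and $e+s+t\notin W$. In particular, $S'$ is the union of
$$A=\{s\in S';\ e+2s\le-c\}\quad\text{and}\quad B=\{s\in S';\ e+2s\ge n\}.$$
If $A$ or $B$ is empty, take any $s\in S'$. Then $e+s+t\notin W$ for all $t\in S$, and the rows $e+s,\dots,e+s+c-1$ are zero.

Otherwise let $a\le a'$ and $b\le b'$ be the extreme elements of $A$ and of $B$. Put
$$X_1=e+[a,a'+c-1],\qquad X_2=e+[b,b'+c-1],\qquad X=X_1\cup X_2.$$
These sets of rows are disjoint, since $2(b-a')\ge n+c\ge2c$.

For $t\in S\setminus S'$, the numbers $e+s+t$ with $s\in S'$ differ by at most $\rho$, so they all lie on the same side of $W$. Hence $X+t$ misses $[0,n-1]$. By the definitions of $A$ and $B$, so do $X_1+A$ and $X_2+B$. Finally, $X_1+B$ and $X_2+A$ both lie in
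$$e+[a+b,\ a'+b'+c-1],$$
which has $|X|-c$ elements. □

**Corollary 8.** Every Hankel matrix satisfies $\rho\ge\frac45k_{max}$. There are arbitrarily large Hankel matrices with four finite antidiagonals, $k_{max}=n$ and $\rho\le\frac{23}{24}n$.

**Proof.** The first statement follows from Theorem 7. For the second, multiply $n$ and $S$ in Example 6 by $t$. The resulting Toeplitz matrix splits into $t$ copies of the original one. □

We do not determine the best constant between $4/5$ and $23/24$.

## 4 The rank of general Hankel patterns

In Example 6, Lemma 3 squared a polynomial and discarded the terms outside a window. We first show that this operation can be iterated. We then use it to multiply the matrices of Theorem 4.

### 4.1 Sieves

Let $Y$ be a finite set of indeterminates. A *weight* is a map $\varphi:Y\to\mathbb Z$, extended additively to monomials. For a polynomial $G$, let $G\langle\varphi\rangle$ be the result of replacing each $y\in Y$ by $yz^{\varphi(y)}$.

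A *sieve* with $D$ stages consists of integers $t_1,\dots,t_D\ge2$ and weights $\varphi_1,\dots,\varphi_{D+1}$. It defines
$$G_0=\sum_{y\in Y}y,\qquad G_i=\text{the sum of the terms of }G_{i-1}^{\,t_i}\text{ on which }\varphi_i=0.$$
Its *output* is $\Omega=G_D\langle\varphi_{D+1}\rangle$. Positive integers $B_1,\dots,B_{D+1}$ are *bounds* for the sieve if $|\varphi_h|\le B_h$ on all monomials of $G_0,\dots,G_D$.

**Lemma 9.** Given a sieve, bounds for it and $k\ge1$, one can compute in polynomial time an integer
$$n\le kB_{D+1}\prod_{i=1}^D(t_i+3)^3B_i$$
and a set $S$ such that $T_n(f_S)$ is singular if and only if $T_k(\Omega)$ is singular.

**Proof.** Take new indeterminates $\lambda,w_1,\dots,w_D$. For $i=D,\dots,0$ we construct integers $k_i\ge1$, $e_i\ge0$ and $R_i$, a weight $\omega_i$, and a Laurent polynomial $E_i$, with these properties.

1. $R_i$ is at least $k_i$, $e_i$, and $|\omega_i|$ on every monomial of $G_0,\dots,G_D$.
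2. The exponents of $E_i$ lie in $(-k_i,k_i)$. Its nonzero coefficients are $-w_{i+1},\dots,-w_D$, each occurring once.
3. $\det T_{k_i}\big(E_i+\lambda z^{e_i}G_i\langle\omega_i\rangle\big)$ equals $\pm\det T_k(\Omega)$ times a Laurent monomial in $\lambda,w_{i+1},\dots,w_D$.

Start with $k_D=k$, $e_D=0$, $E_D=0$, $\omega_D=\varphi_{D+1}$ and $R_D=kB_{D+1}$. To pass from $i$ to $i-1$, write $t=t_i$ and put
$$\omega_{i-1}=\omega_i+(t+2)R_i\varphi_i,\qquad R=(t+3)B_iR_i,\qquad G=G_{i-1}\langle\omega_{i-1}\rangle.$$
Then $|\omega_{i-1}|\le R$ on all monomials of $G_0,\dots,G_D$.

A monomial of $G_{i-1}^t$ with $\varphi_i\ne0$ appears in $z^{e_i}G^t$ with an exponent of absolute value at least $(t+2)R_i-tR_i-R_i\ge k_i$. Therefore
$$T_{k_i}(z^{e_i}G^t)=T_{k_i}\big(z^{e_i}G_i\langle\omega_i\rangle\big).\tag{1}$$

Now put
$$M=(t+3)R,\qquad k_{i-1}=tM-e_i,\qquad a=w_i-\lambda z^MG-z^{k_{i-1}}E_i.$$
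The exponents of $z^MG$ are within $R$ of $M$, and those of $z^{k_{i-1}}E_i$ are within $R$ of $tM$. In particular, $a$ is a polynomial in $z$ with constant term $w_i$.

Expand $1/a$ as a geometric series. A product of $\alpha$ factors $\lambda z^MG$ and $\beta$ factors $z^{k_{i-1}}E_i$ has exponents within $jR$ of $jM$, where $j=\alpha+t\beta$. If $j\ne t$, these exponents are at distance at least $2R$ from $tM$. But $T_{k_i}(z^{-k_{i-1}}/a)$ involves only coefficients of $1/a$ with exponents within $R$ of $tM$. So only $(\alpha,\beta)=(0,1)$ and $(t,0)$ contribute, and
$$T_{k_i}(z^{-k_{i-1}}/a)=w_i^{-2}\,T_{k_i}\big(E_i+\lambda^tw_i^{1-t}z^{e_i}G^t\big).\tag{2}$$

Define
$$E_{i-1}=z^{k_{i-1}-k_i}E_i-w_iz^{-k_i},\qquad e_{i-1}=M-k_i,\qquad R_{i-1}=(t+1)M.$$
Properties 1 and 2 hold for $i-1$, and $-z^{-k_i}a=E_{i-1}+\lambda z^{e_{i-1}}G$. Property 3 follows from Lemma 3, (1), (2) and property 3 for $i$, with $\lambda$ replaced by $\lambda^tw_i^{1-t}$. Also $R_{i-1}\le(t+3)^3B_iR_i$.

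Finally, set $n=k_0$ and $\lambda=1$. The nonzero coefficients of $E_0+z^{e_0}G_0\langle\omega_0\rangle$ are linear forms in disjoint sets of indeterminates, so they are algebraically independent. Take $S$ to be the set of its exponents in $(-n,n)$. The polynomials $G_1,\dots,G_D$ are never expanded in this construction. □

**Remark.** A stage may test several weights at once. If $\varphi$ and $\varphi'$ both have bound $B$, then $\varphi+(t_iB+1)\varphi'$ vanishes on a monomial of $G_{i-1}^{t_i}$ exactly when both do. Below we have $t_i\le9$ and at most four tests per stage, so tests with bound $B$ combine into one weight with bound $O(B^4)$.

### 4.2 Producing the entries of a matrix product

Let a formula of size $m$ compute $\Phi$, and take the list from Theorem 4. Append copies of $I+U_{12}$ until its length is $2^L$, where $2\le L=O(\log m)$. The $(1,3)$ entry of the product is still $\Phi$.

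In each matrix replace the entries $\pm1$ by $\pm x_0$, where $x_0$ is a new variable. Then replace the entries $x_j$, $-x_j$ and $0$ by the blocks
$$\begin{pmatrix}x_j&0\\0&x_j\end{pmatrix},\qquad\begin{pmatrix}0&x_j\\x_j&0\end{pmatrix},\qquad\begin{pmatrix}0&0\\0&0\end{pmatrix}.$$
We obtain $6\times6$ matrices $A_0,\dots,A_{2^L-1}$. Each has exactly eight nonzero entries, and these are variables. Rows $1,2$ and columns $5,6$ of their product form a block
$$\begin{pmatrix}P&Q\\Q&P\end{pmatrix}.$$
Here $P$ and $Q$ have nonnegative coefficients, and $P-Q$ is homogeneous and equals $\Phi$ at $x_0=1$. Hence
$$\Phi=0\iff P^2=Q^2.\tag{3}$$

Introduce variables $\tau_{\sigma,q}$ for $0\le\sigma\le2^L$ and $1\le q\le6$, and put $\bar\tau_{\sigma,p}=\prod_{q\ne p}\tau_{\sigma,q}$. To each nonzero entry $e=(\sigma,p,q)$ associate
$$\mu_e=\bar\tau_{\sigma,p}\,(A_\sigma)_{pq}\,\tau_{\sigma+1,q}.$$
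These are distinct squarefree monomials of degree seven. Let $V$ be the set of all variables $x_j$ and $\tau_{\sigma,q}$.

The set $Y$ of our sieve consists of:

- two indeterminates $v',v''$ for each $v\in V$;
- two *selectors* $y_e',y_e''$ for each nonzero entry $e$;
- one further indeterminate $d$.

Write $\mu_e'$ and $\mu_e''$ for the two primed copies of $\mu_e$. The selectors will pick out these monomials. A surviving factor that depended on $e$ would destroy the identity being tested, so the first two stages are arranged to leave a factor depending only on $\sigma$.

Call positive integers *unrelated* if no nontrivial integer combination of them, with coefficients of total absolute value at most 270, is zero. Greedy choice finds any number $r$ of unrelated integers, of size $r^{O(1)}$, in time $r^{O(1)}$.

*Stage 1* has $t_1=8$ and tests two weights.

- The first is 3 on each $v'$ and $v''$, is $-21$ on each selector, and is 7 on $d$.
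- For the second, choose unrelated integers $\alpha(v)$ for $v\in V$, and extend $\alpha$ additively. Give $v',v'',y_e',y_e'',d$ the weights $\alpha(v),-\alpha(v),-\alpha(\mu_e),\alpha(\mu_e),0$ respectively.

*Stage 2* has $t_2=9$ and tests one weight, supported on the selectors. Distinguish one of the sixteen selectors of each $A_\sigma$. Give all undistinguished selectors jointly unrelated weights. Choose the weights of the distinguished ones so that each group of sixteen has sum zero.

**Lemma 10.** Let $W_\sigma$ be the product of $d^{42}$ and the sixteen selectors of $A_\sigma$. For a positive integer $\gamma$,
$$G_2=\gamma\sum_\sigma W_\sigma\sum_{e\text{ in }A_\sigma}\mu_e'\mu_e''.$$

**Proof.** Suppose that a monomial of degree eight has $a$ selectors, $b$ factors of the form $v'$ or $v''$, and $c$ factors $d$. The first test requires $21a=3b+7c$. So $(a,b,c)$ is $(1,7,0)$ or $(2,0,6)$.

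In the first case, suppose the selector is $y_e'$. By unrelatedness, the second test says that for every $v$ the exponent of $v'$ minus that of $v''$ is the exponent of $v$ in $\mu_e$. As $\mu_e$ has degree seven, the monomial is $y_e'\mu_e'$. The selector $y_e''$ is treated in the same way. In the second case, the two selectors must be $y_e'$ and $y_e''$ for one $e$, because the numbers $\alpha(\mu_e)$ are positive and distinct. Thus
$$G_1=\sum_e\big(8!\,y_e'\mu_e'+8!\,y_e''\mu_e''+56\,y_e'y_e''d^6\big).$$

A product of nine such terms contains between 9 and 18 selectors. Its weight at stage 2 is a combination of unrelated integers, with coefficients of total absolute value at most $18\cdot15=270$. It vanishes exactly when, within each group of sixteen, all selectors have the same exponent. The product must then contain the selectors of a single $A_\sigma$, each once.

So seven of its factors are of the third kind, and the other two are $y_e'\mu_e'$ and $y_e''\mu_e''$ for the remaining entry $e$. This gives the statement with $\gamma=9!\,(8!)^2\,56^7$. □

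From now on we write $v$ for $v'v''$. These products and the $W_\sigma$ are algebraically independent. Any weight on them comes from a weight on $Y$: place the weight of $v$ on $v'$, and that of $W_\sigma$ on one of its selectors. Writing $\Gamma_i=G_{i+2}$, we have
$$\Gamma_0=\gamma\sum_\sigma W_\sigma\sum_{p,q}\bar\tau_{\sigma,p}(A_\sigma)_{pq}\tau_{\sigma+1,q}.\tag{4}$$

### 4.3 Putting the factors in order

The remaining $L$ stages are squarings. The *addresses* of a monomial are the indices $\sigma$ of its factors $W_\sigma$, counted with multiplicity. Comparing entire addresses at every stage would give $n=2^{O(L^2)}$. We do better by comparing only a few bits at most stages. The schedule is that of a binary indexed tree [11], and equality is tested by convexity, as in Behrend's construction [3].

*Bit $j$* of an address is its binary digit at $2^{j-1}$. For $i\ge1$ let $b(i)$ be the largest power of two dividing $i$. Let
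$$u_i(\sigma)=\lfloor\sigma/2^i\rfloor\bmod 2^{b(i)},$$
the number formed by bits $i+1,\dots,i+b(i)$.

For $i=1,\dots,L$, *stage $i+2$* has $t_{i+2}=2$ and tests the following weights. Here $b=b(i)$, $u=u_i(\sigma)$, and unspecified values are zero.

(a) $W_\sigma$ has weight $1$ if $\sigma\equiv0$, and weight $-1$ if $\sigma\equiv2^{i-1}\pmod{2^i}$.

(b) $W_\sigma$ has the pair of weights $-(2^b-1)(u,u^2)$ if $2^i\mid\sigma$. It has the pair $(u,u^2)$ if $2^{i-b}\mid\sigma$ but $2^i\nmid\sigma$.

(c) $\tau_{\sigma,q}$ has weight $2q-7$ if $\sigma\equiv2^{i-1}\pmod{2^i}$.

**Lemma 11.** The $2^i$ addresses of a monomial of $\Gamma_i$ are pairwise incongruent modulo $2^i$. If $i\ge1$, they agree in bits $i+1,\dots,i+b(i)$.

**Proof.** We use induction, the case $i=0$ being trivial. A monomial of $\Gamma_i$ is a product of two monomials of $\Gamma_{i-1}$. In each factor the addresses form a complete residue system modulo $2^{i-1}$ and agree in bit $i$. Test (a) says that this bit differs between the two factors. The first statement follows.

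Consequently exactly $2^b$ addresses are divisible by $2^{i-b}$. Call them *representatives*. Exactly one of them, $\sigma_0$, is divisible by $2^i$. The two equations of test (b) give
$$\sum_{\sigma\text{ representative}}\big(u_i(\sigma)-u_i(\sigma_0)\big)^2=0.$$
So the representatives agree in bits $i+1,\dots,i+b$.

If $i=b$, every address is a representative. Otherwise write the monomial as a product of $2^b$ monomials of $\Gamma_{i-b}$, each of which contains one representative. Since $b(i-b)\ge2b$, the addresses within each factor agree in bits $i-b+1,\dots,i+b$. This proves the second statement. □

**Lemma 12.** For a positive multiple $Z$ of a monomial involving no $\tau_{0,p}$ or $\tau_{2^L,q}$,
$$\Gamma_L=Z\sum_{p,q}\bar\tau_{0,p}\,(A_0A_1\cdots A_{2^L-1})_{pq}\,\tau_{2^L,q}.$$

**Proof.** Let $I=[a,c)\subseteq[0,2^L)$, where $c=a+2^i$ and $2^i\mid a$. We claim that the part of $\Gamma_i$ with address set $I$ is a positive constant times
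$$\prod_{\sigma\in I}W_\sigma\ \prod_{a<\sigma<c}\ \prod_{r=1}^6\tau_{\sigma,r}\ \sum_{p,q}\bar\tau_{a,p}(A_a\cdots A_{c-1})_{pq}\tau_{c,q}.$$
For $i=0$ this is (4).

Suppose that two monomials of $\Gamma_{i-1}$ have a product with address set $I$. Bit $i$ is constant in each of them, so their address sets are the two halves of $I$. Every such product passes tests (a) and (b).

Test (c) involves only the midpoint $\sigma=a+2^{i-1}$. There the left half supplies a factor $\tau_{\sigma,q}$ and the right half a factor $\bar\tau_{\sigma,p}$. The six numbers $2r-7$ sum to zero, so the total weight is $2(q-p)$. Thus exactly the products with $q=p$ survive. For these, $\tau_{\sigma,q}\bar\tau_{\sigma,q}=\prod_r\tau_{\sigma,r}$ does not depend on $q$, and summing over $q$ multiplies the two matrices. This proves the claim.

By Lemma 11, every monomial of $\Gamma_L$ has address set $[0,2^L)$. □

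The sieve has $D=L+2$ stages. We define its final weight $\varphi_{D+1}$ by the following table, and as zero elsewhere.

| $q$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\tau_{0,q}$ | 0 | −3 | 100 | 100 | 100 | −297 |
| $\tau_{2^L,q}$ | 1000 | 1000 | 1000 | 1000 | −2 | −1 |

**Lemma 13.** $T_4(\Omega)$ is singular if and only if $\Phi=0$.

**Proof.** The weights of the $\tau_{0,q}$ sum to zero, so $\bar\tau_{0,p}$ and $\tau_{0,p}$ have opposite weights. In Lemma 12, only the pairs $(p,q)=(1,5),(1,6),(2,5),(2,6)$ give exponents in $[-3,3]$. These exponents are $-2,-1,1,2$, and the corresponding entries of the matrix product are $P,Q,Q,P$. Hence
$$\det T_4(\Omega)=\det\begin{pmatrix}0&\Omega_1&\Omega_2&0\\\Omega_{-1}&0&\Omega_1&\Omega_2\\\Omega_{-2}&\Omega_{-1}&0&\Omega_1\\0&\Omega_{-2}&\Omega_{-1}&0\end{pmatrix}=(\Omega_2\Omega_{-2}-\Omega_1\Omega_{-1})^2.$$
The expression in brackets is $Z^2\bar\tau_{0,1}\bar\tau_{0,2}\tau_{2^L,5}\tau_{2^L,6}(P^2-Q^2)$. Now use (3). □

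**Lemma 14.** The sieve has bounds $B_1,B_2,B_{D+1}=m^{O(1)}$, and $B_{h+2}=2^{O(b(h))}$ for $h=1,\dots,L$.

**Proof.** The weights $\varphi_1,\varphi_2,\varphi_{D+1}$ are $m^{O(1)}$ in absolute value on $Y$, and all monomials of $G_0,\dots,G_D$ have degree at most $72\cdot2^L$. This gives the first statement.

Consider the tests of stage $h+2$, and put $b=b(h)$. Their absolute values are at most $8^b$ on $Y$, and hence at most $8^{b+1}$ on the monomials of $G_0$ and $G_1$. They vanish on the monomials of $\Gamma_j$ for $j\ge h$.

For $j<h$, the addresses of a monomial of $\Gamma_j$ are pairwise incongruent modulo $2^{h-1}$, by Lemma 11. So at most one is congruent to $0$ and at most one to $-1$ modulo $2^{h-1}$, and at most $2^b$ are divisible by $2^{h-b}$. In view of (4), the weights (a), (b) and (c) have absolute values at most $1$, $16^b$ and $10$ respectively. Combine the tests as in the remark after Lemma 9. □

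### 4.4 Equivalence with identity testing

**Theorem 15.** Given a formula of size $m$ computing $\Phi$, one can construct, deterministically in time $m^{O(\log\log m)}$, a Hankel matrix $H$ over $\{0,-\infty\}$ of some order $n$ such that $k_{max}(H)=n$ and
$$\rho(H)=n\iff\Phi\ne0.$$

**Proof.** Apply Lemma 9 with $k=4$ to the sieve above. At most $L/2^j$ integers $h\le L$ have $b(h)=2^j$, so
$$\sum_{h=1}^Lb(h)\le L(1+\log_2L).$$
Lemma 14 now gives $n\le m^{O(1)}2^{O(L\log L)}=m^{O(\log\log m)}$. Let $H$ be the Hankel matrix corresponding to $S$. By Lemma 13, $\rho(H)=n$ exactly when $\Phi\ne0$.

Compute $k_{max}(H)$ by bipartite matching. If it equals $n$, return $H$. Otherwise $\rho(H)<n$, so $\Phi=0$, and we return the matrix of Example 6 with its finite entries equal to zero. □

We do not know whether the reduction can be made polynomial. It is strong enough, however, to give the following equivalence. *Quasi-polynomial* means $2^{(\log l)^{O(1)}}$ for inputs of length $l$.

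**Theorem 16.** If one of the following tasks has a deterministic quasi-polynomial algorithm, then all four do.

1. Decide whether $\rho(H)=k_{max}(H)$ for a Hankel matrix $H$ over $\{0,-\infty\}$.
2. Decide whether a formula computes the zero polynomial.
3. Solve Edmonds' problem.
4. Compute $\rho(H)$ for a Hankel matrix $H$ over $\{0,-\infty\}$.

**Proof.** An algorithm for task 1 gives one for task 2 by Theorem 15.

The determinant of order $n$ has a formula that can be constructed in time $n^{O(\log n)}$ [5], and an integer has a formula of size linear in its binary length. So an algorithm for task 2 gives one for task 3.

We have $\rho\ge k$ exactly when $T_n(f_S)$, bordered by $n-k$ rows and $n-k$ columns of new indeterminates, is nonsingular. So an algorithm for task 3 gives one for task 4.

Finally, an algorithm for task 4 gives one for task 1 by Theorem 1 and bipartite matching. □

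**Remark.** Kabanets and Impagliazzo [14] proved that a deterministic subexponential algorithm for Edmonds' problem would imply that $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or that the permanent has no arithmetic formulas of polynomial size. By Theorem 16, the same conclusion would follow from any deterministic polynomial test of whether a Hankel pattern has a nonsingular realisation.

## References

[1] Akian, M., R. Bapat and S. Gaubert, Non-archimedean valuations of eigenvalues of matrix polynomials, *Linear Algebra Appl.* **498** (2016), 592–627.

[2] Baxter, G. and P. Schmidt, Determinants of a certain class of non-Hermitian Toeplitz matrices, *Math. Scand.* **9** (1961), 122–128.

[3] Behrend, F.A., On sets of integers which contain no three terms in arithmetical progression, *Proc. Nat. Acad. Sci. USA* **32** (1946), 331–332.

[4] Ben-Or, M. and R. Cleve, Computing algebraic formulas using a constant number of registers, *SIAM J. Comput.* **21** (1992), 54–58.

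[5] Berkowitz, S.J., On computing the determinant in small parallel time using a small number of processors, *Inform. Process. Lett.* **18** (1984), 147–150.

[6] Brent, R.P., The parallel evaluation of general arithmetic expressions, *J. ACM* **21** (1974), 201–206.

[7] Butkovič, P. and S. Lewis, On the job rotation problem, *Discrete Optimization* **4** (2007), 163–174. Theorem numbers refer to the preprint of May 2005.

[8] De Poi, P., E. Mezzetti, M. Michałek, R.M. Miró-Roig and E. Nevo, Circulant matrices and Galois-Togliatti systems, arXiv:1808.08387.

[9] Edmonds, J., Systems of distinct representatives and linear algebra, *J. Res. Nat. Bur. Standards* **71B** (1967), 241–245.

[10] Eisenbud, D. and J. Harris, Vector spaces of matrices of low rank, *Adv. Math.* **70** (1988), 135–155.

[11] Fenwick, P.M., A new data structure for cumulative frequency tables, *Software: Practice and Experience* **24** (1994), 327–336.

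[12] Heinig, G. and K. Rost, *Algebraic Methods for Toeplitz-like Matrices and Operators*, Birkhäuser, Basel, 1984.

[13] Iarrobino, A. and V. Kanev, *Power Sums, Gorenstein Algebras, and Determinantal Loci*, Lecture Notes in Mathematics **1721**, Springer, Berlin, 1999.

[14] Kabanets, V. and R. Impagliazzo, Derandomizing polynomial identity tests means proving circuit lower bounds, *Comput. Complexity* **13** (2004), 1–46.

[15] Kasteleyn, P.W., Dimer statistics and phase transitions, *J. Math. Phys.* **4** (1963), 287–293.

[16] Loehr, N.A., G.S. Warrington and H.S. Wilf, The combinatorics of a three-line circulant determinant, *Israel J. Math.* **143** (2004), 141–156.

[17] Reißig, G., On the maximum rank of Toeplitz block matrices of blocks of a given pattern, arXiv:1305.4277.

[18] Valiant, L.G., Completeness classes in algebra, *Proc. 11th ACM Symposium on Theory of Computing* (1979), 249–261.
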